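# A Cube Root Law for Sequential Convexification in One-Machine Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas, Tama and Tind showed on a three-job example that sequential convexification can fail for the disjunctive constraints of one-machine scheduling. We ask how much the procedure achieves when the order of the constraints is chosen as well as possible. Consider $n\ge3$ unit jobs available at time zero, with nonnegative weights on the starting times. The best order guarantees a fraction $\Theta(n^{-2/3})$ of the optimum, and the worst order $\Theta(1/n)$. If each constraint may be imposed up to $k\le n^2$ times, the best fraction is $\Theta((k/n^2)^{1/3})$. No amount of repetition produces the convex hull, and $\Theta(n^4\log(1/\varepsilon))$ steps are necessary and sufficient for the fraction $1-\varepsilon$, $0<\varepsilon\le1/2$. For weighted completion time, the same cube root law gives the worst case over all processing times.

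## 0. Introduction

The sequential convexification procedure of Balas [1979] treats a system of nonconvex constraints one at a time. Each step, called a *partial convex hull operation*, discards the points that violate one constraint and takes the convex hull of what is left. For facial disjunctive programs, one pass through the constraints yields the convex hull of the feasible set.

Balas, Tama and Tind [1986] determined when such a step is exact. They noted that success can depend on the order of the constraints, and they gave a one-machine scheduling problem on which the procedure fails. They also pointed out that it succeeds on the same problem once 0-1 variables are introduced, although these variables add nothing to the linear programming relaxation.

How large is the failure, and how much of it can be repaired by a better order or by repetition? We answer both questions up to constant factors for $n$ unit jobs available at time zero. The least possible sum of starting times is then $\binom n2$. One pass, taken job by job, proves a lower bound of order $n$. One pass arranged along the lines of a finite affine plane proves a bound of order $n^{4/3}$, and no order improves on this by more than a constant factor. Any fixed fraction of the optimum requires $\Omega(n^4)$ operations, whereas $\binom n2$ operations on the 0-1 formulation give the optimum itself.

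The convex hull in question is well understood; see Balas [1985] and Queyranne [1993]. Repeated convexification has been studied mainly for integrality constraints. Cook, Kannan and Schrijver [1990] showed that it need not terminate. Owen and Mehrotra [2001] and Del Pia and Weismantel [2012] proved convergence in the limit, and Del Pia [2012] characterized finite rank for families of disjunctions that include all splits. Aprile, Conforti and Di Summa [2021] analyzed the procedure after binary variables have been added. We know of no earlier estimate, for the scheduling disjunctions, of the number of operations required or of the effect of their order.

Three of our tools come from other fields. The description of an iterated convex hull by martingales follows Aumann and Hart [1986]. The recursion for sorted partial sums in section 2 is in the spirit of Lovász and Simonovits [1990]. The exponent $1/3$ is the one found by Paterson, Peres, Thorup, Winkler and Zwick [2009] for the overhang of a stack of blocks. We use their mass movement argument for a single job, and construct a process in which it applies to all jobs at once.

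Section 1 states the main results and translates the procedure into the language of martingales. Section 2 proves the guarantees, and section 3 the matching limitations. Section 4 allows arbitrary processing times. Section 5 examines the job-by-job order.

## 1. The Strength of a Sequence

Let $n\ge3$, and let $t_j$ be the starting time of job $j$. For each pair $e=\{i,j\}$ of distinct jobs put
$$C_e=\{t\in\mathbb R^n: |t_i-t_j|<1\}.$$
The feasible set is $F=\mathbb R^n_+\setminus\bigcup_e C_e$. Write $t(S)=\sum_{j\in S}t_j$. By Queyranne [1993],
$$Q:=\operatorname{conv}F=\Big\{t: t(S)\ge\tbinom{|S|}2\text{ for all }S\subseteq\{1,\dots,n\}\Big\}.\tag{1.1}$$

A *sequence* is a list $w=(e_1,\dots,e_N)$ of pairs, with $N\ge1$ and repetitions allowed. A *pass* is a sequence in which every pair occurs exactly once. For a convex set $K$, let $T_w(K)$ be the result of applying
$$K\mapsto\operatorname{conv}(K\setminus C_e)$$
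for $e=e_1,\dots,e_N$ in turn. If $K\supseteq Q$, then $T_w(K)\supseteq Q$. Put $K_w=T_w(\mathbb R^n_+)$, and define the **strength** of $w$ as
$$\rho(w)=\inf\Big\{t(S)\big/\tbinom{|S|}2: t\in K_w,\ |S|\ge2\Big\}.$$
By (1.1), $\rho(w)$ is the largest $\rho$ such that $\inf_{K_w}ct\ge\rho\min_Fct$ for all $c\ge0$. It equals 1 exactly when $K_w=Q$.

**Theorem 1.1 (Cube Root Law).** *Let $k$ be an integer with $1\le k\le n^2$.*

*(a) There is a sequence $w$, containing each pair at least once and at most $k$ times, with $\rho(w)\ge\frac1{40}(k/n^2)^{1/3}$.*

*(b) Every sequence containing each pair at most $k$ times has $\rho(w)\le184\,(k/n^2)^{1/3}$.*

The case $k=1$ concerns the original procedure. The next theorem describes the approach to the convex hull.

**Theorem 1.2.** *(a) If $w$ consists of $k$ passes, each in an arbitrary order, then*
$$\rho(w)\ge1-\cos^k(\pi/n).$$
*(b) Every sequence of length $N$ satisfies*
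$$\rho(w)\le12\,(N/n^4)^{2/9}\qquad\text{and}\qquad 1-\rho(w)\ge3^{-1-10^6N/n^4}.$$

**Corollary 1.3.** *No sequence has $K_w=Q$. For $0<\varepsilon\le1/2$, the shortest sequence of strength at least $1-\varepsilon$ has length $\Theta(n^4\log(1/\varepsilon))$, with constants independent of $n$ and $\varepsilon$.*

**Proof.** The first statement follows from the second inequality in (b). Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, part (a) shows that $\lceil2\pi^{-2}n^2\ln(1/\varepsilon)\rceil$ passes suffice. Conversely, suppose $\rho(w)\ge1-\varepsilon\ge1/2$. The first inequality in (b) gives $1\le24^{9/2}N/n^4$. The second then gives $\log_3(1/\varepsilon)\le(24^{9/2}+10^6)N/n^4$. □

All the upper bounds on $\rho$ will be proved for the single objective $\sum_jt_j$. They also limit any cutting plane method that derives each cut from the earlier inequalities and one pairwise disjunction. Indeed, after $N$ such cuts the relaxation contains $K_w$ for a sequence $w$ of length $N$.

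Both theorems rest on the following description of $T_w(K)$. All our martingales are defined on finite probability spaces and start at a constant. Their filtrations are denoted by $(\mathcal F_s)$. A martingale $X^0,\dots,X^N$ in $\mathbb R^n$ is **admissible** for $w$ if
$$X^s\notin C_{e_{N+1-s}},\qquad s=1,\dots,N.$$
Thus it meets the constraints in reverse order.

**Lemma 1.4.** *For convex $K$, a point $x$ lies in $T_w(K)$ if and only if some admissible martingale has $X^0=x$ and $X^N\in K$.*

**Proof.** Let $K_r$ be the set obtained after $r$ operations, so that $K_0=K$. A point of $K_r$ is the mean of a finitely supported distribution on $K_{r-1}\setminus C_{e_r}$. Starting from $x\in K_N$ and sampling from these distributions for $r=N,\dots,1$ gives the required martingale.

Conversely, if $X$ is admissible and $X^s\in K_{N-s}$, then $X^{s-1}=E[X^s\mid\mathcal F_{s-1}]$ lies in $K_{N-s+1}$. Backward induction gives $X^0\in K_N$. □

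This proof does not depend on the form of the sets $C_e$.

## 2. An Averaging Relation

In this section we prove part (a) of both theorems. Let $G_1,\dots,G_R$ be graphs on $\{1,\dots,m\}$. A martingale $Y^0,\dots,Y^R$ in $\mathbb R^m_+$ **separates** these graphs if
$$E\big[\,|Y^l_i-Y^l_j|\;\big|\;\mathcal F_{l-1}\big]\ge1\quad\text{for every $l$ and every edge }\{i,j\}\text{ of }G_l.\tag{2.1}$$

Suppose $w$ is divided into $R$ consecutive blocks, and let $t\in K_w$. The martingale supplied by Lemma 1.4 stays in $\mathbb R^n_+$. Observe it only at the boundaries between blocks, and let $G_l$ consist of the pairs in the $l$-th block that it meets. Then (2.1) holds, because $|X^s_i-X^s_j|$ is a submartingale and is at least 1 at a fixed time within the block. Moreover, (2.1) survives restriction to any subset of the coordinates.

**Lemma 2.1.** *Let $m=qb$, with integers $q\ge2$ and $b\ge1$, and let $\nu\ge0$. Suppose $Y$ separates $G_1,\dots,G_R$, and in each $G_l$ every set of $2b$ vertices spans at least $\nu$ disjoint edges. Then $z=\sum_jY^0_j$ satisfies*
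$$z\ge\nu\tbinom q2\big(1-\cos^R(\pi/q)\big).$$

**Proof.** Let $\sigma_r(y)$ be the sum of the $rb$ smallest coordinates of $y$. Fix $l$ and $0<r<q$, and condition on $\mathcal F_{l-1}$. Let $A$ index the $(r-1)b$ smallest coordinates of $Y^{l-1}$, and let $B$ index the next $2b$. Divide $B$ into $b$ pairs, at least $\nu$ of which are edges of $G_l$. Selecting $A$ and the smaller member of each pair shows that
$$\sigma_r(Y^l)\le Y^l(A)+\tfrac12Y^l(B)-\tfrac12\sum_{\text{pairs }\{i,j\}}|Y^l_i-Y^l_j|.$$
The martingale property and (2.1) now give the **Averaging Relation**
$$E\sigma_r(Y^l)\le\tfrac12E\sigma_{r-1}(Y^{l-1})+\tfrac12E\sigma_{r+1}(Y^{l-1})-\tfrac\nu2.\tag{2.2}$$

Put
$$u_r(l)=E\sigma_r(Y^l)-\tfrac rq z+\tfrac\nu2r(q-r).$$
Then $u_0(l)=u_q(l)=0$, and (2.2) becomes
$$u_r(l)\le\tfrac12\big(u_{r-1}(l-1)+u_{r+1}(l-1)\big).$$
Since $\sigma_r(Y^0)\le rz/q$, the initial values satisfy
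$$u_r(0)\le\tfrac\nu2r(q-r)\le\tfrac\nu2(q-1)\frac{\sin(\pi r/q)}{\sin(\pi/q)}.$$
The last inequality holds because Euler's product, written as
$$\frac{\sin\pi x}{\pi x(1-x)}=\prod_{i\ge1}\Big(1+\frac{x(1-x)}{i(i+1)}\Big),$$
is increasing in $x(1-x)$.

Averaging over the two neighbors of $r$ multiplies $\sin(\pi r/q)$ by $\cos(\pi/q)$. By induction on $l$, therefore, $u_1(R)\le\frac\nu2(q-1)\cos^R(\pi/q)$. But $Y^R\ge0$ implies $u_1(R)\ge-z/q+\frac\nu2(q-1)$. These two bounds prove the lemma. □

**Corollary 2.2.** *Let $m\ge2$, let $Y$ separate $G_1,\dots,G_R$, and put $z=\sum_jY^0_j$.*

*(a) If every $G_l$ is complete, then $z\ge(1-\cos^R(\pi/m))\binom m2$.*

*(b) Suppose the vertices of each $G_l$ can be partitioned into at most $b$ cliques, every pair is an edge of some $G_l$, and $R\ge m^2/b^2$. Then $z\ge\frac1{10b}\binom m2$.*

**Proof.** Part (a) is Lemma 2.1 with $b=\nu=1$.

In (b), nonnegativity and (2.1) give $Y^0_i+Y^0_j\ge1$ for every pair. Hence $z\ge m/2$, which suffices if $m<2b$. Otherwise put $q=\lfloor m/b\rfloor\ge2$ and retain $qb$ coordinates. Pairing within cliques leaves at most $b$ of any $2b$ vertices unpaired, so Lemma 2.1 applies with $\nu=b/2$. As $R\ge q^2$, we have $\cos^R(\pi/q)\le e^{-\pi^2/2}<0.01$. Also $\binom q2\ge(q+1)^2/9\ge m^2/(9b^2)$. Thus
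$$z\ge\frac{0.99\,m^2}{18b}\ge\frac1{10b}\binom m2.\qquad\square$$

**Proof of Theorem 1.2(a).** Take the passes as blocks. For $|S|\ge2$, apply Corollary 2.2(a) to the coordinates in $S$, and use $0\le\cos(\pi/|S|)\le\cos(\pi/n)$. □

**Proof of Theorem 1.1(a).** Put $\beta=(n^2/k)^{1/3}\ge1$. By Bertrand's postulate there is a prime $b$ with $2\beta\le b\le4\beta$. In particular $k\ge8n^2/b^3$. Let $d\ge2$ be the least integer with $b^d\ge n$, and label the jobs by distinct points of $\mathbb F_b^d$.

For each subspace of codimension one, form a block that lists the pairs of jobs lying in a common coset. The graph of this block is a disjoint union of at most $b$ cliques. Every pair occurs in exactly $\kappa=1+b+\dots+b^{d-2}$ blocks, and there are $1+b\kappa$ blocks in all.

We have $\kappa\le k$. This is clear if $d=2$. If $d\ge3$, then $b^2\le b^{d-1}<n$, and so
$$\kappa<2b^{d-2}<2n/b<2n^2/b^3<k.$$

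Let $w$ run through all the blocks $\lfloor k/\kappa\rfloor$ times. Each pair then occurs at least once and at most $k$ times. The total number of blocks is
$$R\ge b\kappa\cdot\frac k{2\kappa}\ge\frac{4n^2}{b^2}.\tag{2.3}$$
Corollary 2.2(b), applied to each set $S$ of at least two jobs, gives $\rho(w)\ge1/(10b)\ge1/(40\beta)$. □

For $k=1$ we must have $d=2$. The jobs are then points of an affine plane, and the constraints are imposed line by line, one parallel class after another.

## 3. The Collision Process

To limit the strength of an arbitrary sequence $w$, we construct an admissible martingale that keeps the jobs close together.

All jobs start at $0\in\mathbb Z$. Let $\xi_1,\dots,\xi_N$ be independent uniform signs. At time $s$, write $e_{N+1-s}=\{i,j\}$ with $i<j$. If jobs $i$ and $j$ occupy the same site, move job $j$ by $\xi_s$. Otherwise do nothing. The resulting **collision process** $X$ is an admissible martingale, and it has two further properties.

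(P1) A job leaves a site only when another job stays there. Hence no site is ever vacated, and the occupied sites always form an interval of integers containing 0.

(P2) The paths of jobs $1,\dots,j-1$ are independent of the signs $\xi_s$ at those times when $j$ is the larger member of the pair.

Let $M_j=\max_s(-X^s_j)$ and $M=\max_jM_j$. By (P1), $M=-\min_jX^N_j$. Define
$$\ell=\max_jX^N_j-\min_jX^N_j\ge1,\qquad\theta=\min\{1,2\ell/n\},\qquad\delta(w)=E\theta.$$
The process is symmetric under a change of sign, so
$$\delta(w)\le4EM/n.\tag{3.1}$$

The collision process leaves the nonnegative orthant. We can correct this by translating all jobs together, since a common translation preserves admissibility.

**Lemma 3.1.** *If $w$ is the concatenation of sequences $w^1,\dots,w^g$, then*
$$1-\rho(w)\ge\prod_{i=1}^g\big(1-\delta(w^i)\big).$$
*In particular, $\rho(w)\le\delta(w)$.*

**Proof.** Put $\mu=(n-1)/2$, and let $\mathbf 1$ be the vector of ones. We claim that if a convex set $K$ contains $Q$ and $(\mu-\eta)\mathbf 1$, then for any sequence $v$,
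$$\big(\mu-(1-\delta(v))\eta\big)\mathbf 1\in T_v(K).\tag{3.2}$$
The lemma follows by applying (3.2) repeatedly, starting from $K=\mathbb R^n_+$ and $\eta=\mu$, and noting that $n\mu=\binom n2$.

To prove the claim, run the collision process for $v$. Let $x$ be its final position, $\bar x$ the mean of the coordinates, and $x_{(1)}\le\dots\le x_{(n)}$ the sorted coordinates. By (P1), $x_{(j)}-x_{(i)}\le\min\{j-i,\ell\}$ for $i<j$. The mean of $j-i$ over $i\le r<j$ is $n/2$. Therefore
$$r\bar x-\sum_{i\le r}x_{(i)}=\frac1n\sum_{i\le r<j}(x_{(j)}-x_{(i)})\le\theta\,\frac{r(n-r)}2.$$
It follows that any $r$ coordinates of $y=\mu\mathbf 1+(x-\bar x\mathbf 1)/\theta$ sum to at least $r\mu-r(n-r)/2=\binom r2$. So $y\in Q$, and $K$ contains the point
$$\theta y+(1-\theta)(\mu-\eta)\mathbf 1=x+\zeta\mathbf 1,\qquad\text{where }\zeta=\mu-\bar x-(1-\theta)\eta.$$

The martingale $X^s+E[\zeta\mid\mathcal F_s]\mathbf 1$ is admissible and ends in $K$. Since $E\bar x=0$, it starts at the point in (3.2). Lemma 1.4 proves the claim. □

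It remains to estimate $EM$. The next lemma, about a single job, is a lattice version of a mass movement bound of Paterson et al. [2009] (Theorem 5.11 in the arXiv version). Its proof adapts their comparison of second moment and spread. Florescu, Peres and Rácz [2017] treat the same problem on other graphs.

**Lemma 3.2.** *Fix integers $a_1,\dots,a_D$, called obstacles. A walk starts at $U_0=0$. At time $s$ it moves by an independent uniform sign if $U_{s-1}=a_s$, and otherwise stays put. Let $h\ge0$ and $\Delta\ge1$ be integers, and suppose that $a_s\le-h$ for at most $m$ values of $s$. Then*
$$P(\min_sU_s\le-h-\Delta)\le\frac{2m^{2/3}}{\Delta^2}\,P(\min_sU_s\le-h).$$

**Proof.** By conditioning on the time of the first visit to $-h$ and translating, we may assume $h=0$. Put $Z_s=\max\{-U_s,0\}$. Let $\alpha_s=P(U_{s-1}=a_s)$ if $a_s\le0$, and $\alpha_s=0$ otherwise. Put $V=\sum_s\alpha_s$.

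At time $s$, the quantity $EZ_s^2$ increases by $\alpha_s$, $\alpha_s/2$ or 0, according as $a_s$ is negative, zero or positive. Thus $EZ_D^2\le V$.

Let $U',Z'$ be an independent copy of $U,Z$. The process $W_s=\max\{Z_s,Z'_s\}$ is a convex function of $(U_s,U'_s)$, and hence a submartingale. When $a_s\le0$, the event $U_{s-1}=U'_{s-1}=a_s$ has probability $\alpha_s^2$. On this event the conditional mean increment of $W$ is at least $1/2$. Consequently
$$\tfrac12\sum_s\alpha_s^2\le EW_D\le(2EZ_D^2)^{1/2}\le\sqrt{2V}.$$
At most $m$ of the $\alpha_s$ are nonzero, so the Cauchy–Schwarz inequality gives $V^2\le2m\sqrt{2V}$. That is, $V\le2m^{2/3}$. Doob's maximal inequality for the submartingale $Z_s^2$ completes the proof. □

By (P2), once the paths of jobs $1,\dots,j-1$ are fixed, job $j$ performs such a walk. Its obstacles are the positions of those jobs at the times when they are paired with $j$.

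**Proof of Theorem 1.1(b).** Adding the estimates for the individual jobs would lose a factor that grows with $n$. To avoid this, we use the fact that few jobs go far down, so that there are few obstacles far down. A similar feedback removes a logarithm from the overhang bound.

Fix $\lambda\ge6$. Put $n_r=n/8^r$, and let $r^*$ be the least $r$ with $n_r<1$. Define levels by
$$h_0=0,\qquad h_{r+1}=h_r+\lceil\lambda(kn_r)^{1/3}\rceil\quad(0\le r<r^*).$$
The $r$-th increment is at most $2\lambda(kn)^{1/3}2^{-r}$, so $h_{r^*}\le4\lambda(kn)^{1/3}$.

Call job $j$ *sheltered* if, for every $r\le r^*$, at most $n_r$ jobs $i<j$ have $M_i\ge h_r$. This event is determined by the paths of jobs $1,\dots,j-1$. Condition on paths for which it occurs. Since each pair is used at most $k$ times, job $j$ has at most $kn_r$ obstacles at or below $-h_r$. Applying Lemma 3.2 to the successive levels and removing the conditioning, we obtain
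$$P(j\text{ is sheltered and }M_j\ge h_r)\le(2/\lambda^2)^r.$$

Let $A_r$ be the number of sheltered jobs with $M_j\ge h_r$. Markov's inequality gives $P(A_r>n_r)\le(16/\lambda^2)^r$, and $A_0\le n_0$ always. Hence, with probability at least $1-32/\lambda^2$, we have $A_r\le n_r$ for all $r\le r^*$.

On this event every job is sheltered, by induction on $j$: if all earlier jobs are sheltered, those with $M_i\ge h_r$ are counted by $A_r$. As $A_{r^*}<1$, no job reaches $-h_{r^*}$. We have shown that
$$P\big(M\ge4\lambda(kn)^{1/3}\big)\le32/\lambda^2\qquad(\lambda\ge6).$$
Integration over $\lambda$ yields
$$EM\le4\big(6+\tfrac{32}6\big)(kn)^{1/3}\le46(kn)^{1/3}.$$
By (3.1) and Lemma 3.1, $\rho(w)\le\delta(w)\le184(k/n^2)^{1/3}$. □

**Proof of Theorem 1.2(b).** Let $D_j$ count the times at which $j$ is the larger member of the pair, so that $\sum_jD_j=N$. By (P1), for every integer $h\ge1$,
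$$M\le h-1+|\{j:M_j\ge h\}|.$$
Lemma 3.2 gives $P(M_j\ge h)\le2D_j^{2/3}/h^2$. Put $H=n^{1/9}N^{2/9}$. By concavity, $\sum_jD_j^{2/3}\le H^3$. Taking $h=\lceil H\rceil$, we get $EM\le3H$. Hence
$$\rho(w)\le\delta(w)\le12(N/n^4)^{2/9}.\tag{3.3}$$

Now put $B=\max\{1,\lfloor2\cdot10^{-6}n^4\rfloor\}$, so that $B\ge10^{-6}n^4$. Cut $w$ into $\lceil N/B\rceil$ sequences of length at most $B$. Each of them has $\delta\le2/3$. For $B>1$ this follows from (3.3), and a sequence of length one has $\delta=2/n\le2/3$. Lemma 3.1 gives $1-\rho(w)\ge3^{-\lceil N/B\rceil}$, which implies the second inequality. □

## 4. Arbitrary Processing Times

We now show that, in the Cube Root Law, unit jobs are the worst case up to a constant factor. Let job $j$ have processing time $p_j>0$, with all jobs still available at time zero. Define $F$ and $K_w$ as before, using
$$C_{\{i,j\}}=\{t:-p_j<t_j-t_i<p_i\}.$$
Queyranne [1993] showed that the convex hull of the feasible completion time vectors $y=t+p$ is defined by
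$$\sum_{j\in S}p_jy_j\ge\tfrac12\Big(p(S)^2+\sum_{j\in S}p_j^2\Big),\qquad S\subseteq\{1,\dots,n\}.\tag{4.1}$$
Let $\gamma(w)$ be the largest $\gamma$ such that
$$\inf_{t\in K_w}c(t+p)\ge\gamma\min_{t\in F}c(t+p)\qquad\text{for all }p>0\text{ and }c\ge0.$$

**Theorem 4.1.** *(a) For integers $1\le k\le n^2$, the maximum of $\gamma(w)$ over sequences containing each pair at most $k$ times lies between $\frac1{160}(k/n^2)^{1/3}$ and $186(k/n^2)^{1/3}$.*

*(b) If $w$ consists of $k$ passes, then for every $0<\varepsilon<1$,*
$$\gamma(w)\ge(1-\varepsilon)^2\big(1-\cos^k(\pi\varepsilon/n)\big).$$

**Proof.** For the upper bound in (a), take $p=c=\mathbf 1$. By (3.2), $K_w$ contains a point with coordinate sum $\delta(w)\binom n2$. Thus
$$\gamma(w)\le\delta(w)+\frac2{n+1}\le186(k/n^2)^{1/3}.$$

We prove the two lower bounds together, by cutting the jobs into equal pieces. In case (a), take $\varepsilon=1/2$ and the sequence constructed for Theorem 1.1(a).

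Fix $t\in K_w$, a martingale $X$ for $t$ as in Lemma 1.4, and a nonempty set $S$. Put
$$\tau=\varepsilon p(S)/n,\qquad m_j=\lfloor p_j/\tau\rfloor,\qquad m=\sum_{j\in S}m_j.$$
Then $m\le n/\varepsilon$ and $m\tau\ge(1-\varepsilon)p(S)$. Consider the nonnegative martingale with the $m$ coordinates
$$X^s_j/\tau+i,\qquad j\in S,\quad i=0,\dots,m_j-1.$$
Two pieces of one job always differ by at least 1. Pieces of two jobs differ by at least 1 whenever the constraint for those jobs is satisfied. So each clique of jobs in a block yields a clique of pieces for which (2.1) holds.

By Corollary 2.2, the initial coordinates sum to at least $\rho_0\binom m2$. In case (a) we may take $\rho_0=1/(10b)$, by (2.3) and $m\le2n$. In case (b) we may take $\rho_0=1-\cos^k(\pi\varepsilon/n)$. For $m\le1$ the assertion is trivial. It follows that
$$\sum_{j\in S}p_j\Big(t_j+\frac{p_j}2\Big)\ge\tau^2\sum_{j\in S}\sum_{i=0}^{m_j-1}\Big(\frac{t_j}\tau+i+\frac12\Big)\ge\rho_0\frac{(m\tau)^2}2\ge\gamma_0\frac{p(S)^2}2,$$
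where $\gamma_0=(1-\varepsilon)^2\rho_0\le1$. Adding $\frac12\sum_{j\in S}p_j^2$ to both sides shows that $(t+p)/\gamma_0$ satisfies (4.1). Hence $\gamma(w)\ge\gamma_0$. □

In particular, for any fixed fraction below 1, $O(n^2)$ passes attain that fraction of the optimal weighted completion time, whatever the processing times and weights.

## 5. A Job-by-Job Example

Return to unit jobs. Every pass enforces $t_i+t_j\ge1$ for all pairs, and so has strength at least $1/(n-1)$. The most obvious order does little better.

**Example.** Introduce the jobs one at a time:
$$w=(\{1,2\};\ \{1,3\},\{2,3\};\ \{1,4\},\{2,4\},\{3,4\};\ \dots).$$
Every set generated by the procedure is closed under the addition of nonnegative vectors. Indeed, suppose $K$ has this property, $x\in K\setminus C_e$ and $v\ge0$. Then $x+\lambda v\in K\setminus C_e$ for all large $\lambda$, so $x+v\in\operatorname{conv}(K\setminus C_e)$.

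Let $x^j$ have ones in its first $j-1$ coordinates and zeros elsewhere, so that $x^1=0$. Suppose $x^j$ is present after job $j$ has been introduced. Then $x^{j+1}\ge x^j$ is present too. It satisfies the constraint for $\{i,j+1\}$ for every $i\le j$, and so it survives the introduction of job $j+1$. Thus $x^n\in K_w$, and
$$\rho(w)\le(n-1)\Big/\binom n2=\frac2n.$$

The strength of one pass therefore ranges from $\Theta(1/n)$ for the worst order to $\Theta(n^{-2/3})$ for the best.

We have not optimized the numerical constants, and we do not claim that the exponent $2/9$ in Theorem 1.2(b) is sharp. The model of Balas, Tama and Tind also permits release dates and sequence-dependent separations. Our upper bounds apply to its worst case, since it includes unit jobs. Whether the guarantees of section 4 extend to it remains open.
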